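\documentclass[11pt,envcountsame,envcountsect,runningheads]{llncs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\CPDLreg}{CPDL$_{reg}$\xspace}
\newcommand{\dm}[1]{\langle#1\rangle}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\rhs}{\mathit{rhs}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Loop}{\mathit{Loop}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\KA}{\mathsf{KA}}
\newcommand{\eps}{\varepsilon}
\newcommand{\myEnd}{\mbox{}\hfill{\scriptsize$\vartriangleleft$}}

\title{Completeness of Converse-PDL and of Kleene Algebra with Regular Inclusion Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness with Regular Inclusion Axioms}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We prove that the standard calculus for Converse-PDL remains complete when extended with inclusion axioms $[\sigma]\varphi\to[\varrho_1]\ldots[\varrho_k]\varphi$, provided that the rules $\sigma\to\varrho_1\ldots\varrho_k$ form a symmetric regular semi-Thue system. Thus every \CPDLreg logic is axiomatized by its inclusion axioms alone. The proof rests on a structure theorem: a context-free semi-Thue system is regular iff its languages arise from its rules by finitely many rounds of substitution and iteration of one-sided loops. It also follows that every regular grammar logic with converse, given by finitely many rules, admits definable filtration, and that Kleene algebra with finitely many hypotheses $e\le\sigma$ and $e\le1$ is complete whenever the closure of each letter is regular. Without converse, completeness can fail. For finite regular systems we give a decidable condition that is necessary and sufficient for it.
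\end{abstract}

\section{Introduction}

The subject of this paper is the axiomatization of the logics \CPDLreg~\cite{DKNS11,Nguyen11}. They are obtained from CPDL (propositional dynamic logic with converse~\cite{HKT00}) by imposing inclusions $\varrho_1\circ\cdots\circ\varrho_k\subseteq\sigma$ on atomic programs and their converses. Such an inclusion corresponds to the axiom $[\sigma]\varphi\to[\varrho_1]\ldots[\varrho_k]\varphi$ and to the grammar rule $\sigma\to\varrho_1\ldots\varrho_k$~\cite{FP88}. The set of rules must be {\em regular}: for each $\sigma$, the language $D(\sigma)$ of all words derivable from $\sigma$ must be regular. The same condition underlies decision procedures for grammar logics~\cite{Demri01,DdN05} and for the description logic $\mathcal{SROIQ}$~\cite{HKS06}.

Nguyen's tableau procedure for \CPDLreg~\cite{Nguyen11}, like the translations of~\cite{Demri01,DdN05}, does not apply the inclusion axioms directly. It uses instead, with $D(\sigma)$ given by an automaton, the implication
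\begin{equation}\label{eq:key}
[\sigma]\varphi\to[D(\sigma)]\varphi .
\end{equation}
It is easy to see that postulating~\eqref{eq:key} gives a complete calculus. We ask whether the inclusion axioms suffice, that is, whether the logic decided by the tableaux is the logic generated by the axioms. The difficulty is that~\eqref{eq:key} is justified by induction on derivation trees, whereas CPDL has only induction along paths. The rules may be nonlinear and self-embedding, and need not resemble the automaton. Indeed, for PDL without converse the answer is negative already for the single axiom $[\sigma]\varphi\to[\sigma][\varrho]\varphi$.

We prove the following results.
\begin{itemize}
\item For every symmetric regular system, CPDL with the inclusion axioms is complete and has the finite model property (Theorem~\ref{thm:sc}). This holds more generally for axioms $[\sigma]\varphi\to[\alpha]\varphi$ with $\alpha$ a regular expression, as long as all $D(\sigma)$ are regular.
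\item A system is regular iff finitely many rounds of substitution and iteration of one-sided loops produce all derivable words (Theorem~\ref{thm:stab}). In the absence of erasing rules this means that derivation trees whose branches change direction boundedly often suffice (Corollary~\ref{cor:zigzag}).
\item The grammar logic of every finite symmetric regular system admits definable filtration (Theorem~\ref{thm:filt}). No automata or iteration are needed to define the filtration equivalence.
\item Kleene algebra with finitely many hypotheses $e\le\sigma$ and $e\le 1$ is complete whenever the closure of each letter is regular (Theorem~\ref{thm:ka}).
\item For a finite regular system without converse, PDL with the inclusion axioms is complete iff every left quotient of every $D(\sigma)$ is generated by finitely many words. This condition is decidable (Theorem~\ref{thm:pdl}).
\end{itemize}

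The closest earlier work is that of Kikot, Shapirovsky and Zolin. In~\cite{KSZ14} they show that regular grammar logics with converse admit filtration, where the equivalence is not required to be induced by formulas of the logic. Their transfer of completeness to logics with iteration~\cite{KSZ20} needs {\em definable} filtration. Rogozin and Shapirovsky~\cite{RS23} use this transfer for test-free CPDL over fusions of logics such as K4, K5 and $\mathrm{K}+\Diamond^mp\to\Diamond p$. To our knowledge, neither definable filtration nor completeness was known for arbitrary regular systems.

In Kleene algebra, Kozen and Mamouras~\cite{KM14} prove completeness for rewrite systems in which the closure of each letter is assumed to be both regular and provably equal to that letter. We show that the second assumption follows from the first. Reductions for particular hypotheses, and tools for combining them, are given in~\cite{DKPP19,PRW24}. Chung and Kapp\'e~\cite{CK26} treat the wider class of hypotheses $e\le w$, and obtain completeness when their automaton construction has a finite result.

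On the side of formal languages, Corollary~\ref{cor:zigzag} is a converse, for sentential forms, of Chomsky's theorem that grammars without self-embedding generate regular languages~\cite{Chomsky59}. Kazakov~\cite{Kazakov10} puts regular systems into a syntactic form by adding new letters, while we have to work with the given letters and rules. For rules $\sigma\to u\sigma v$ with a single rewritable letter, a related boundedness principle is known from the star problem for trace monoids~\cite{KR01}. Our proof combines a shift-reduce argument with Simon's factorization forests~\cite{Simon90}.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:calc} presents the calculus and states the two main theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:appl} contains the applications. Section~\ref{sec:limits} examines what happens without converse or without context-freeness, and Section~\ref{sec:conc} lists remaining questions.

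\section{Preliminaries}\label{sec:prel}

Let $\Sigma$ be a finite alphabet, whose letters are denoted by $\sigma,\varrho,\tau$. A {\em system} over $\Sigma$ is a set $S$ of rules $\sigma\to w$, with $w\in\Sigma^*$, such that $\rhs(\sigma)=\{w\mid \sigma\to w\in S\}$ is a regular language for every $\sigma$. The finite systems are the context-free semi-Thue systems of~\cite{DdN05,Nguyen11}.

We write $u\Rightarrow v$ if $v$ results from $u$ by zero or more rule applications. Let $D(u)=\{v\mid u\Rightarrow v\}$ and $D(K)=\bigcup_{u\in K}D(u)$. There are no terminal letters, so $\sigma\in D(\sigma)$. The map $D$ is a {\em substitution}: $D(\eps)=\{\eps\}$ and $D(uv)=D(u)D(v)$. We call $S$ {\em regular} if every $D(\sigma)$ is regular. Then $D(K)$ is regular for every regular $K$. We call $S$ {\em $\eps$-free} if it has no rule $\sigma\to\eps$.

A {\em derivation tree} of an $\eps$-free system is a finite ordered tree labeled by letters, in which the children of an inner node labeled $\sigma$ spell a word of $\rhs(\sigma)$. Its leaves spell its {\em yield} $w$. The numbers $0,\ldots,|w|$ are the {\em cuts} of $w$. Each node {\em spans} a nonempty factor of $w$, delimited by two cuts, its {\em left end} and its {\em right end}. Nodes with the same left end, or with the same right end, lie on one branch. Expanding leaves preserves equalities and strict inequalities between ends.

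For the logic, $\Sigma$ consists of a set $\Sigma_+$ of atomic programs and their converses $\sigma^-$, with $(\sigma^-)^-=\sigma$. A system is {\em symmetric} if with each rule $\sigma\to\varrho_1\ldots\varrho_k$ it contains $\sigma^-\to\varrho_k^-\ldots\varrho_1^-$. Formulas and programs are given by
\[
\varphi::=\bot\mid p\mid\varphi\to\varphi\mid[\alpha]\varphi,
\qquad
\alpha::=\sigma\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\alpha^-\mid\varphi?
\]
The other connectives and $\dm{\alpha}$ are the usual abbreviations. A Kripke model $M$ interprets propositions as sets of states and atomic programs as binary relations. This extends in the standard way to sets $\varphi^M$ and relations $\alpha^M$~\cite{HKT00}. A formula is {\em valid} in $M$ if it holds at all states.

We regard words and regular expressions over $\Sigma$ as programs, with $\top?$ for $\eps$ and $\bot?$ for $\emptyset$. For a regular language $K$, we write $[K]\varphi$ for $[\alpha]\varphi$, where $\alpha$ is any regular expression with language $\mL(\alpha)=K$. An {\em $S$-model} is a Kripke model in which $w^M\subseteq\sigma^M$ for every rule $\sigma\to w$ of $S$. In an $S$-model this inclusion holds for all $w\in D(\sigma)$.

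\section{A Hilbert Calculus for \CPDLreg}\label{sec:calc}

The calculus $\mH$ has the rules of modus ponens and necessitation (from $\varphi$ infer $[\alpha]\varphi$). Its axioms are all instances of propositional tautologies and of the following schemes:
\[
\begin{array}{l@{\qquad}l}
{[\alpha]}(\varphi\to\psi)\to([\alpha]\varphi\to[\alpha]\psi) & [\psi?]\varphi\leftrightarrow(\psi\to\varphi)\\[.4ex]
{[\alpha;\beta]}\varphi\leftrightarrow[\alpha][\beta]\varphi & [\alpha\cup\beta]\varphi\leftrightarrow[\alpha]\varphi\land[\beta]\varphi\\[.4ex]
{[\alpha^*]}\varphi\leftrightarrow\varphi\land[\alpha][\alpha^*]\varphi & \varphi\land[\alpha^*](\varphi\to[\alpha]\varphi)\to[\alpha^*]\varphi\\[.4ex]
\varphi\to[\alpha]\dm{\alpha^-}\varphi & \varphi\to[\alpha^-]\dm{\alpha}\varphi.
\end{array}
\]
Let $\mH_0$ be its restriction to the language without converse. We use the classical theorem that $\mH$ proves exactly the formulas valid in all Kripke models, which are also the formulas valid in all finite ones, and that the same holds for $\mH_0$ and converse-free formulas~\cite{Parikh78,HKT00}. In particular, the choice of the expression in $[K]\varphi$ is immaterial. Both calculi have the derived {\em loop rule}: from $\chi\to[\alpha]\chi$ infer $\chi\to[\alpha^*]\chi$.

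The calculi $\mH(S)$ and $\mH_0(S)$ add the {\em inclusion axioms} $[\sigma]\varphi\to[\rhs(\sigma)]\varphi$, for all $\sigma$ and $\varphi$. For finite $S$ this amounts to one scheme $[\sigma]\varphi\to[\varrho_1]\ldots[\varrho_k]\varphi$ for each rule.

\begin{example}\label{ex:intro}
For the rule $\sigma\to\varrho\sigma$ we have $D(\sigma)=\varrho^*\sigma$, and~\eqref{eq:key} follows by the loop rule with the invariant $[\sigma]\varphi$. For the rule $\sigma\to\sigma\varrho$ we have $D(\sigma)=\sigma\varrho^*$, and a suitable invariant is $\dm{\sigma^-}[\sigma]\varphi$. Now let
\[
\rhs(\sigma)=\{\eps,\ \sigma\sigma,\ \varrho\sigma\varrho,\ \tau\sigma\tau,\ \varrho\sigma\tau\sigma\varrho\sigma\tau,\ \tau\sigma\varrho\sigma\tau\sigma\varrho\}.
\]
Then $D(\sigma)$ consists of the words over $\{\sigma,\varrho,\tau\}$ in which both $\varrho$ and $\tau$ occur an even number of times. The reason is that such a word, with its letters $\sigma$ deleted, is empty or contains $\varrho\varrho$, $\tau\tau$, $\varrho\tau\varrho\tau$ or $\tau\varrho\tau\varrho$. Here regularity comes from a combinatorial fact and not from the shape of the rules.\myEnd
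\end{example}

The two kinds of loops in the example suggest an approximation of $D$ by substitutions $D_0,D_1,\ldots$, which we call {\em stages}:
\begin{align*}
D_0(\sigma)&=\{\sigma\}\cup\rhs(\sigma),\\
D_{k+1}(\sigma)&=D_k(D_k(\sigma))\ \cup\ U_k(\sigma)^*\,\sigma\ \cup\ \sigma\,V_k(\sigma)^*,
\end{align*}
where $U_k(\sigma)=\{u\mid u\sigma\in D_k(\sigma)\}$ and $V_k(\sigma)=\{v\mid \sigma v\in D_k(\sigma)\}$.

By induction on $k$, each $D_k(\sigma)$ is effectively regular and $\sigma\in D_k(\sigma)\subseteq D_{k+1}(\sigma)\subseteq D(\sigma)$. Moreover,
\begin{equation}\label{eq:plug}
u\tau v\in D_k(\sigma)\text{ and }w\in D_k(\tau)\quad\text{imply}\quad uwv\in D_{k+1}(\sigma).
\end{equation}
Hence $\bigcup_kD_k(\sigma)=D(\sigma)$.

\begin{theorem}[Stabilization]\label{thm:stab}
A system is regular iff $D_k=D$ for some $k$.
\end{theorem}

Such a $k$ can be found by testing whether $D_{k+1}=D_k$. It is essential that $D(\sigma)$ contains all sentential forms. With $\rhs(\sigma)=\{\eps,\varrho,\varrho\sigma\varrho\}$, the derivable words without $\sigma$ form the regular language $\varrho^*$, yet every $D_k(\sigma)$ is finite.

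\begin{theorem}[Soundness and Completeness]\label{thm:sc}
Let $S$ be a symmetric regular system, $\Gamma$ a finite set of formulas, and $\varphi$ a formula. The following are equivalent:
\begin{enumerate}
\item $\varphi$ is derivable in $\mH(S)$ with the members of $\Gamma$ as additional axioms;
\item $\varphi$ is valid in every $S$-model in which $\Gamma$ is valid;
\item $\varphi$ is valid in every finite $S$-model in which $\Gamma$ is valid.
\end{enumerate}
\end{theorem}

\section{Proofs of Stabilization and Completeness}\label{sec:proofs}

If $D_k=D$ then $S$ is regular. For the other direction of Theorem~\ref{thm:stab}, let $S$ be regular.

We first remove erasing rules. Call $\tau$ {\em nullable} if $\eps\in D(\tau)$. Let $S'$ have the rules $\sigma\to w'$, where $w'\neq\eps$ arises from a word of $\rhs(\sigma)$ by deleting zero or more occurrences of nullable letters. Then $S'$ is an $\eps$-free system with $D'(\sigma)=D(\sigma)\setminus\{\eps\}$, so it is regular. Choose $c$ such that $\eps\in D_c(\tau)$ for all nullable $\tau$. Then $D'_0(\sigma)\subseteq D_{c+1}(\sigma)$ for all $\sigma$. The passage from one stage to the next is monotone, so $D'_k(\sigma)\subseteq D_{k+c+1}(\sigma)$. Thus $D'_k=D'$ implies $D_{k+c+1}=D$. In Sections~\ref{sec:fans} and~\ref{sec:bound} we therefore assume that $S$ is regular and $\eps$-free.

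\subsection{Derivations of Periodic Words}\label{sec:fans}

For each $\tau$, fix a finite automaton $B_\tau$ for $\rhs(\tau)$. For a state $q$ of $B_\tau$, let $\In_q$, $\Loop_q$ and $\Out_q$ be the sets of words leading from an initial state to $q$, from $q$ to $q$, and from $q$ to an accepting state, respectively.

Fix a congruence $\approx$ of finite index on $\Sigma^*$ such that each of the regular languages $D(\sigma)$, $D(\In_q)$, $D(\Loop_q)$, $D(\Out_q)$ is a union of classes. We refine it as in the Sch\"utzenberger product. Let $u\equiv u'$ if for each factorization $u=u_1u_2$ there is a factorization $u'=u'_1u'_2$ with $u_1\approx u'_1$ and $u_2\approx u'_2$, and vice versa. The relation $\equiv$ refines $\approx$. It is a congruence, since a cut of $uv$ is a cut of $u$ or of $v$. It has finite index, since a class is determined by a set of pairs of $\approx$-classes.

For the rest of this subsection, fix a letter $\sigma$ and words $x,z,y$ such that
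\begin{equation}\label{eq:xzy}
z\neq\eps,\qquad zz\equiv z,\qquad xzy\in D(\sigma).
\end{equation}
The {\em middle cuts} of $xz^Ny$ are the cuts $|xz^is|$, where $0\le i<N$ and $s$ is a proper prefix of $z$.

\begin{definition}\em
A {\em fan} of size $r$ in a derivation tree with yield $xz^Ny$ is a set of $r$ middle cuts that satisfies one of the following conditions:
\begin{itemize}
\item[(a)] they are the right ends of nodes with a common left end;
\item[(b)] they are the left ends of nodes with a common right end;
\item[(c)] each separates two consecutive children of one and the same node.\myEnd
\end{itemize}
\end{definition}

Balanced derivation trees, and trees that grow on both sides at once, need not have large fans. The next lemma shows that large fans can nevertheless be obtained by choosing the tree suitably.

\begin{lemma}\label{lem:fan}
For every $r$ there are a number $N$ and a derivation tree with root $\sigma$ and yield $xz^Ny$ that has a fan of size $r$.
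\end{lemma}

\begin{proof}
We define words $t_n$ such that $t_n\Rightarrow z^n$ and $xt_nzy\in D(\sigma)$. Let $t_0=\eps$, and let $t_{n+1}$ be a shortest word with
\[
t_{n+1}\Rightarrow t_nz\qquad\text{and}\qquad xt_{n+1}zy\in D(\sigma).
\]
Such words exist: $t_nz$ is one, because $zz\approx z$.

\smallskip\noindent
{\em Case 1: $t_n=t_{n+m}$ for some $n,m\ge1$.} Call this word $t$. Then $t\Rightarrow tz^m$. Fix a sequence $F$ of derivation trees whose roots spell $t$ and whose leaves spell $tz^m$. Some tree of $F$ has at least two leaves. Let the first such tree be the $i$-th. The trees before it have one leaf each, so its first leaf is the $i$-th leaf of $F$.

Stack $r$ copies of $F$, identifying the roots of each copy with the first $|t|$ leaves of the preceding copy. The leaves of the result spell $tz^{mr}$. Let $\nu_j$ be the $i$-th root of the $j$-th copy. Within the $j$-th copy, $\nu_{j+1}$ is the first of at least two leaves below $\nu_j$. Hence $\nu_1,\ldots,\nu_r$ have a common left end and distinct right ends.

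Attach the stack below the factor $t$ in a derivation tree for $\sigma\Rightarrow xtzy$, and expand its first $|t|$ leaves by $t\Rightarrow z^n$. The resulting tree has yield $xz^{n+mr}zy$ and a fan of kind~(a) and size $r$.

\smallskip\noindent
{\em Case 2: the words $t_1,t_2,\ldots$ are pairwise distinct.} Choose $t=t_n$, with $n\ge 1$, so long that
\[
(|t|-1)/r\ \ge\ |x|\cdot|zy|+r(|x|+|zy|).
\]
Take a derivation tree for $\sigma\Rightarrow xtzy$. No node spans a factor of length at least two that lies within $t$. Otherwise, replacing this factor by the label of the node would give a shorter word $t'$ with $t'\Rightarrow t\Rightarrow t_{n-1}z$ and $xt'zy\in D(\sigma)$.

Each of the $|t|-1$ cuts $c$ strictly inside $t$ separates two consecutive children of some node $\nu_c$. If one node serves for $r$ cuts, these cuts satisfy~(c).

Otherwise there are at least $(|t|-1)/r$ distinct nodes $\nu_c$. They have distinct pairs of ends, since each has at least two children. By the observation above, each has its left end smaller than $|x|$ or its right end greater than $|xt|$. At most $|x|\cdot|zy|$ of them have both properties. Each of the others has one end among the $|x|+|zy|$ cuts outside $t$, and its other end between $|x|$ and $|xt|$ inclusive. So $r$ of them share the end outside $t$, and their other ends satisfy~(a) or~(b).

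In either situation, expanding $t$ to $z^n$ gives a tree with yield $xz^nzy$ and a fan of size $r$.\myEnd
\end{proof}

\begin{lemma}\label{lem:pump}
Under the assumptions~\eqref{eq:xzy}, there are a letter $\tau$ and factorizations $z=ss'$, $xz=x_1x_2$ and $zy=y_1y_2$ such that one of the following holds:
\begin{itemize}
\item[(a)] $x_2s\in D(\tau)$, \ $\tau\,s'zs\in D(\tau)$ \ and \ $x_1\tau\,s'zy\in D(\sigma)$;
\item[(b)] $s'y_1\in D(\tau)$, \ $s'zs\,\tau\in D(\tau)$ \ and \ $xzs\,\tau y_2\in D(\sigma)$;
\item[(c)] $x_1\tau y_2\in D(\sigma)$ and, for some state $q$ of $B_\tau$, we have $x_2s\in D(\In_q)$, \ $s'zs\in D(\Loop_q)$ \ and \ $s'y_1\in D(\Out_q)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a tree with a fan. Color each cut $|xz^is|$ of the fan by the prefix $s$ and one further item. For kinds~(a) and~(b), this item is the label of the corresponding node. For kind~(c), let $\tau$ be the label of the common parent, fix an accepting run of $B_\tau$ on the labels of its children, and take the state of this run at the cut.

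The number of colors does not depend on the tree. By Lemma~\ref{lem:fan}, we may thus assume that five cuts of the fan have the same color. Write $z=ss'$. The second and the fourth of these cuts split the yield as
\[
xz^is\ \cdot\ s'z^ms\ \cdot\ s'z^jy,\qquad\text{where }i,m,j\ge1 .
\]
The first cut lies in the prefix $xz^i$, and the fifth lies in the suffix $z^jy$.

For kind~(a), the common left end precedes the first cut, so it gives a factorization $xz^i=u_1u_2$. Two nested nodes with the same label $\tau$ span $u_2s$ and $u_2s\cdot s'z^ms$. Hence
\[
u_2s\in D(\tau),\qquad \tau s'z^ms\in D(\tau),\qquad u_1\tau s'z^jy\in D(\sigma).
\]
As $xz^i\equiv xz$, we can write $xz=x_1x_2$ with $x_1\approx u_1$ and $x_2\approx u_2$. Since $z^m\approx z^j\approx z$, assertion~(a) follows. Kind~(b) gives assertion~(b) symmetrically. In these two cases the unused factorization is arbitrary.

For kind~(c), the parent begins before the first cut and ends after the fifth. Its ends give factorizations $xz^i=u_1u_2$ and $z^jy=v_1v_2$ with $u_1\tau v_2\in D(\sigma)$. If $q$ is the state in the common color, then $u_2s\in D(\In_q)$, $s'z^ms\in D(\Loop_q)$ and $s'v_1\in D(\Out_q)$. Assertion~(c) follows from $xz^i\equiv xz$, $z^jy\equiv zy$ and $z^m\approx z$.\myEnd
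\end{proof}

\subsection{Bounding the Number of Stages}\label{sec:bound}

Define sets of words $C_h$ as follows. Let $C_0=\Sigma\cup\{\eps\}$. An {\em $h$-run} is a product $z_1\ldots z_n$ of $n\ge1$ nonempty words from $C_h$, its {\em blocks}, such that $z_1\equiv\cdots\equiv z_n\equiv z_1z_1$. Let $C_{h+1}$ consist of the words $uwv$ in which $u,v\in C_h$ and $w$ is empty or an $h$-run. By induction, each $C_h$ is closed under taking factors.

Simon's theorem~\cite{Simon90} states that, for every morphism from $\Sigma^+$ to a finite semigroup, all words have factorization trees of bounded height. In such a tree the leaves are letters, and each inner node either has two children or has children that are all mapped to the same idempotent. Applied to $\equiv$, the theorem gives a number $h_0$ with $C_{h_0}=\Sigma^*$.

Let $W(h,a,b)$ be the set of concatenations, in any order, of at most $a$ $h$-runs and at most $b$ words from $C_h$. Prefixes and suffixes of its members lie in $W(h,a,b+1)$, and hence their factors lie in $W(h,a,b+2)$. Since $\Sigma^*=W(h_0,0,1)$, the following lemma completes the proof of Theorem~\ref{thm:stab}.

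\begin{lemma}\label{lem:bound}
For all $h,a,b$ there is $k$ such that $D(\sigma)\cap W(h,a,b)\subseteq D_k(\sigma)$ for every $\sigma$.
\end{lemma}

\begin{proof}
We use lexicographic induction on $(h,a)$, for all $b$ simultaneously. The set $W(0,0,b)$ is finite, and $W(h+1,0,b)\subseteq W(h,b,2b)$. This settles the case $a=0$.

Let $a>0$, and let $k$ be the number given by the inductive assumption for $(h,a-1,b+8)$. We show that every $w\in D(\sigma)\cap W(h,a,b)$ belongs to $D_{k+3}(\sigma)$.

If the decomposition of $w$ has no run, or has a run with at most two blocks, then $w\in W(h,a-1,b+2)$ and we are done. Otherwise choose a run, and detach its last block if the number of its blocks is even. This gives
\[
w=x\,z_1\ldots z_{2n+1}\,y\qquad(n\ge1),
\]
where $z_1\ldots z_{2n+1}$ is an $h$-run, and $x$ and $y$ together consist of at most $a-1$ runs and $b+1$ words from $C_h$.

Put $z=z_1$. As $xzy\approx w$, Lemma~\ref{lem:pump} applies and gives $\tau,s,s',x_1,x_2,y_1,y_2$. Since $zy\equiv z_{2n+1}y$, we may replace $y_1,y_2$ by $\approx$-equivalent words so that $y_1y_2=z_{2n+1}y$. Since $z_{2i}\equiv z$, we can write $z_{2i}=s_is'_i$ with $s_i\approx s$ and $s'_i\approx s'$. For $1\le i<n$, let $v_i=s'_iz_{2i+1}s_{i+1}$. Then $v_i\approx s'zs$ and
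\[
w=x_1\cdot x_2s_1\cdot v_1\ldots v_{n-1}\cdot s'_ny_1\cdot y_2 .
\]
Each of $x_1,x_2$ needs at most two more words from $C_h$ than $x$ does, and no more runs. The same holds for $y_1,y_2$ and $y$. Therefore the words
\begin{equation}\label{eq:words}
x_2s_1,\quad s'_ny_1,\quad \tau v_i,\quad v_i\tau,\quad x_1\tau s'_nz_{2n+1}y,\quad xz_1s_1\tau y_2,\quad x_1\tau y_2
\end{equation}
lie in $W(h,a-1,b+6)$. By the choice of $k$, a factor of any of them that belongs to some $D(\varrho)$ belongs to $D_k(\varrho)$. We now go through the cases of Lemma~\ref{lem:pump}.

In case~(a), all $\tau v_i$ belong to $D_k(\tau)$, so $\tau v_1\ldots v_{n-1}\in \tau V_k(\tau)^*\subseteq D_{k+1}(\tau)$. We also have $x_2s_1\in D_k(\tau)$ and $x_1\tau s'_nz_{2n+1}y\in D_k(\sigma)$. Two applications of~\eqref{eq:plug} give $x_2s_1v_1\ldots v_{n-1}\in D_{k+2}(\tau)$ and then $w\in D_{k+3}(\sigma)$.

Case~(b) is symmetric, with $U_k(\tau)$ in place of $V_k(\tau)$.

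In case~(c), the statement about factors of the words~\eqref{eq:words} gives $x_2s_1\in D_k(\In_q)$, $v_i\in D_k(\Loop_q)$ and $s'_ny_1\in D_k(\Out_q)$. Since $\In_q\Loop_q^*\Out_q\subseteq\rhs(\tau)$, we obtain
\[
x_2s_1v_1\ldots v_{n-1}s'_ny_1\in D_k(\rhs(\tau))\subseteq D_{k+1}(\tau).
\]
As $x_1\tau y_2\in D_k(\sigma)$, it follows by~\eqref{eq:plug} that $w\in D_{k+2}(\sigma)$.\myEnd
\end{proof}

\subsection{Soundness and Completeness}

Here $\vdash$ denotes derivability in $\mH(S)$, and $S$ may again have erasing rules. The last step of the next proof is the familiar use of residuation to reverse an induction principle (cf.~\cite{Pratt91}).

\begin{lemma}\label{lem:der}
For all $k$, $\sigma$ and $\varphi$, we have $\vdash[\sigma]\varphi\to[D_k(\sigma)]\varphi$.
\end{lemma}

\begin{proof}
For $k=0$ this follows from the inclusion axioms. Assume the claim for $k$, and consider the three parts of $D_{k+1}(\sigma)$.

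For a regular expression $\alpha$, let $\alpha'$ result from replacing each letter $\tau$ by an expression for $D_k(\tau)$. Then $\vdash[\alpha]\psi\to[\alpha']\psi$ for all $\psi$, by induction on $\alpha$. For $\alpha=\beta^*$, use $\vdash[\beta^*]\psi\to\psi\land[\beta'][\beta^*]\psi$ and the loop rule. The other cases are immediate. Taking $\mL(\alpha)=D_k(\sigma)$, we get $\vdash[\sigma]\varphi\to[D_k(D_k(\sigma))]\varphi$.

Let $U=U_k(\sigma)$. As $U\sigma\subseteq D_k(\sigma)$, we have $\vdash[\sigma]\varphi\to[U][\sigma]\varphi$. The loop rule gives $\vdash[\sigma]\varphi\to[U^*\sigma]\varphi$.

Let $V=V_k(\sigma)$ and $\chi=\dm{\sigma^-}[\sigma]\varphi$. The converse axioms give $\vdash[\sigma]\varphi\to[\sigma]\chi$ and $\vdash\chi\to\varphi$. As $\sigma V\subseteq D_k(\sigma)$, the inductive assumption for $\chi$ yields $\vdash[\sigma]\varphi\to[\sigma][V]\chi$. Hence $\vdash\chi\to\dm{\sigma^-}[\sigma][V]\chi$, and so $\vdash\chi\to[V]\chi$. By the loop rule, $\vdash\chi\to[V^*]\varphi$. Thus $\vdash[\sigma]\varphi\to[\sigma V^*]\varphi$.\myEnd
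\end{proof}

\begin{proof}[of Theorem~\ref{thm:sc}]
The axioms are valid in every $S$-model, and the rules preserve validity in a model. So 1 implies 2, and clearly 2 implies 3.

Assume 3, and let $\psi$ be $[\Sigma^*]\bigwedge\Gamma\to\varphi$. Restricting an $S$-model to the states reachable from a given state produces an $S$-model and preserves truth. Hence $\psi$ is valid in all finite $S$-models. It suffices to derive $\psi$. Passing to an $\mH$-equivalent formula, we may assume that converse is applied in $\psi$ only to atomic programs.

As in~\cite{Demri01,DdN05}, let $\cdot^\sharp$ replace every letter $\sigma$, also inside tests, by an expression for $D(\sigma)$. For a Kripke model $M$, let $M^S$ have the same states and propositions, and let
\[
\sigma^{M^S}=\bigcup\{w^M\mid w\in D(\sigma)\}.
\]
By symmetry of $S$, this definition respects converse. The model $M^S$ is an $S$-model, and $\psi^{M^S}=(\psi^\sharp)^M$. Thus $\psi^\sharp$ is valid in all finite Kripke models, and $\mH$ proves it.

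Theorem~\ref{thm:stab} and Lemma~\ref{lem:der}, with $\sigma\in D(\sigma)$, give $\vdash[\sigma]\xi\leftrightarrow[D(\sigma)]\xi$ for all $\sigma$ and $\xi$. By simultaneous induction on the subformulas $\chi$ and the subprograms $\alpha$ of $\psi$, we get $\vdash\chi\leftrightarrow\chi^\sharp$, and $\vdash[\alpha]\xi\leftrightarrow[\alpha^\sharp]\xi$ for all $\xi$. Iteration is handled by the loop rule, as in Lemma~\ref{lem:der}. Hence $\vdash\psi$.\myEnd
\end{proof}

\section{Applications of the Stabilization Theorem}\label{sec:appl}

\subsection{The Shape of Derivation Trees}

Call a downward path in a derivation tree {\em straight} if it has just one edge, or always moves to the first child, or always moves to the last child. The {\em zigzag} of a tree is the least $n$ such that every branch is a concatenation of at most $n$ straight paths.

\begin{corollary}\label{cor:zigzag}
An $\eps$-free system is regular iff there is $n$ such that, for every $\sigma$, each word of $D(\sigma)$ has a derivation tree with root $\sigma$ and zigzag at most $n$.
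\end{corollary}

\begin{proof}
By induction on $k$, the words of $D_k(\sigma)$ have trees with zigzag at most $2^k$. Indeed, substitution at most doubles the bound. Stacking trees for $u_1\sigma,\ldots,u_m\sigma$ at their last leaves adds at most one to it, and likewise for the other kind of loop. Theorem~\ref{thm:stab} now gives one direction.

For the other, let $F(\sigma)$ and $G(\sigma)$ be the sets of words derivable from $\sigma$ by always rewriting the first letter and the last letter, respectively. They are least solutions of one-sided linear equations with regular coefficients, so they are regular. Define regular substitutions by $Y_0(\sigma)=\{\sigma\}$ and $Y_{n+1}(\sigma)=Y_n(G(F(\sigma)))$. Clearly $Y_n(\sigma)\subseteq D(\sigma)$.

In a tree with root $\sigma$ and zigzag at most $n+1$, the leftmost and rightmost branches, together with the children of their nodes, form a tree with yield in $G(F(\sigma))$. The subtrees hanging from its leaves have zigzag at most $n$. By induction, the yield of the whole tree is in $Y_{n+1}(\sigma)$. So a bound $n$ on the zigzag gives $D=Y_n$.\myEnd
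\end{proof}

\subsection{Definable Filtration}

A formula is {\em basic} if all its programs are letters. Let $\Phi$ be a finite set of basic formulas closed under subformulas, and let $\sim$ be an equivalence of finite index on a model $M$ such that equivalent states agree on $\Phi$. A model $N$ whose states are the classes $\bar x$ is a {\em $\Phi$-filtration} of $M$ if it inherits the propositions in $\Phi$ and, for all $\sigma\in\Sigma$:
\begin{itemize}
\item $(x,y)\in\sigma^M$ implies $(\bar x,\bar y)\in\sigma^N$;
\item if $(\bar x,\bar y)\in\sigma^N$, $[\sigma]\varphi\in\Phi$ and $M,x\models[\sigma]\varphi$, then $M,y\models\varphi$.
\end{itemize}
The filtration is {\em definable} if $\sim$ is agreement on a finite set of basic formulas~\cite{KSZ20}.

Write $x\sim_{\varphi,d}y$ if $x$ and $y$ agree on $\theta(\varphi)$ for every basic formula $\theta(p)$ with one proposition and modal depth at most $d$. Up to equivalence there are finitely many such $\theta$. A {\em $(\varphi,d)$-path} for a word $w$ follows the letters of $w$ along edges of $M$, but may jump to a $\sim_{\varphi,d}$-equivalent state at any moment, including its start and its end. If $\theta$ has depth at most $e$, then every $(\varphi,d+e)$-path is a $(\theta(\varphi),d)$-path.

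\begin{lemma}\label{lem:filt}
Let $S$ be finite. For every $k$ there is $d$ such that the following holds in every $S$-model, for all $\sigma$, $\varphi$ and $w\in D_k(\sigma)$: if $x\models[\sigma]\varphi$ and there is a $(\varphi,d)$-path for $w$ from $x$ to $y$, then $y\models\varphi$.
\end{lemma}

\begin{proof}
For $k=0$, let $d$ bound the lengths of the words in all $D_0(\sigma)$. Then $x\models[w]\varphi$, and jumps preserve $[v]\varphi$ for each suffix $v$ of $w$. Suppose that $d$ works for $k$. We show that $2d+2$ works for $k+1$.

Let $w=w_1\ldots w_m$ with $w_i\in D_k(\tau_i)$ and $\tau_1\ldots\tau_m\in D_k(\sigma)$. Split the path accordingly, at states $x=x_0,x_1,\ldots,x_m=y$. (If $m=0$, the inductive assumption applies directly.) The $\sim_{\varphi,d}$-class of $x_i$ is defined by a formula $\chi_i=\theta_i(\varphi)$ with $\theta_i$ of depth at most $d$. The $i$-th part of the path is thus a $(\lnot\chi_i,d)$-path. Since $x_i\models\chi_i$, the inductive assumption gives $x_{i-1}\models\dm{\tau_i}\chi_i$. So there is a $(\varphi,d)$-path for $\tau_1\ldots\tau_m$ from $x$ to $y$, and $y\models\varphi$.

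Let $w\in U_k(\sigma)^*\sigma$. A part of the path labeled by $u\in U_k(\sigma)$ preserves $[\sigma]\varphi$: extend it by any $\sigma$-edge and apply the inductive assumption to $u\sigma$. Hence $[\sigma]\varphi$ holds before the final letter, and $y\models\varphi$.

Let $w\in\sigma V_k(\sigma)^*$, and put $\chi=\dm{\sigma^-}[\sigma]\varphi$. Jumps preserve $\chi$, and $\chi$ holds after the first letter. Consider a part of the path labeled by $v\in V_k(\sigma)$ that starts at a state satisfying $\chi$. This state has a $\sigma$-predecessor satisfying $[\sigma]\varphi$, and hence $[\sigma]\chi$. From that predecessor we obtain a $(\chi,d)$-path for $\sigma v$, so $\chi$ holds at the end of the part. Thus $y\models\chi$, which implies $y\models\varphi$.\myEnd
\end{proof}

\begin{theorem}\label{thm:filt}
Let $S$ be a finite symmetric regular system, and $\Phi$ a finite set of basic formulas closed under subformulas. Every $S$-model has a definable $\Phi$-filtration that is an $S$-model.
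\end{theorem}

\begin{proof}
Choose $k$ with $D_k=D$, and then $d$ by Lemma~\ref{lem:filt}. Let $\sim$ be the intersection of the relations $\sim_{\varphi,d}$ for $\varphi\in\Phi$. Let $Q$ be the quotient of the given model by $\sim$, whose edges are the images of the given edges. The $S$-model $Q^S$ from the proof of Theorem~\ref{thm:sc} contains these edges. A $\sigma$-edge of $Q^S$ from $\bar x$ to $\bar y$ gives, for each $\varphi\in\Phi$, a $(\varphi,d)$-path from $x$ to $y$ for a word of $D_k(\sigma)$. By Lemma~\ref{lem:filt}, $Q^S$ is a $\Phi$-filtration.\myEnd
\end{proof}

\subsection{Kleene Algebra with Hypotheses}

The theory $\KA$ consists of the axioms of idempotent semirings, the unfolding axioms for iteration, and two induction rules: $fg\le g$ implies $f^*g\le g$, and $gf\le g$ implies $gf^*\le g$. By Kozen's theorem~\cite{Kozen94}, $\KA$ proves $e\le f$ iff $\mL(e)\subseteq\mL(f)$. We may therefore write regular languages in place of expressions.

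Let $H$ be a finite set of hypotheses $e\le w$, where $e$ is a regular expression and $w$ is a letter or the empty word $1$. Let $\KA_H$ be $\KA$ extended with $H$, the letters being constants. The {\em closure} $\cl_H(K)$ is the least language containing $K$ that includes $u\mL(e)v$ whenever it contains $uwv$ and $e\le w$ is in $H$. If $\KA_H$ proves $e\le f$, then $\mL(e)\subseteq\cl_H(\mL(f))$~\cite{DKPP19}.

\begin{theorem}\label{thm:ka}
Let $H$ be as above, and let $\cl_H(\{\sigma\})$ be regular for every letter $\sigma$. Then $\KA_H$ proves $e\le f$ iff $\mL(e)\subseteq\cl_H(\mL(f))$, and this is decidable.
\end{theorem}

\begin{proof}
Let $E_w$ be the union of the languages $\mL(e)$ with $e\le w$ in $H$. Define a system by $\rhs(\sigma)=E_\sigma\cup E_1\sigma\cup\sigma E_1$. For $u\ne\eps$, the set $D(u)$ is closed under inserting a word $v\in E_1$: an insertion into a nonempty word is a rule application, and if $u\Rightarrow\eps$ then $u\Rightarrow vu\Rightarrow v$. Hence $\cl_H(K)=D(K\cup KE_1)$ for every $K$. In particular $D(\sigma)=\cl_H(\{\sigma\})$, so the system is regular.

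The theory $\KA_H$ proves $D_0(\sigma)\le\sigma$. If it proves $D_k(\sigma)\le\sigma$ for all $\sigma$, then it proves $D_{k+1}(\sigma)\le\sigma$, by monotonicity of the operations and the two induction rules. By Theorem~\ref{thm:stab}, it proves $D(\sigma)\le\sigma$. Consequently, for $K=\mL(f)$, it proves $\cl_H(K)\le K\cup KE_1\le f$. If $\mL(e)\subseteq\cl_H(K)$, Kozen's theorem then gives $e\le f$. The inclusion is decidable because $\cl_H(K)$ is effectively regular.\myEnd
\end{proof}

\section{Dropping Converse or Context-Freeness}\label{sec:limits}

In this section all rules are over $\Sigma_+$. The {\em left quotients} of $D(\sigma)$ are the languages $x^{-1}D(\sigma)=\{t\mid xt\in D(\sigma)\}$. Each of them is closed under $\Rightarrow$, and for regular $S$ there are finitely many. Call a language {\em finitely generated} if it equals $D(T)$ for a finite set $T$ of words.

The failure of completeness described next is akin to the independence of the two induction rules of Kleene algebra~\cite{Kozen90}.

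\begin{theorem}\label{thm:pdl}
Let $S$ be a finite regular system over $\Sigma_+$. The calculus $\mH_0(S)$ proves all converse-free formulas that are valid in all $S$-models iff every left quotient of every $D(\sigma)$ is finitely generated. For such systems this condition is decidable.
\end{theorem}

\begin{proof}
{\em Sufficiency.} Fix $\sigma$ and $\varphi$. For each left quotient $K$ of $D(\sigma)$, choose a finite $T_K$ with $K=D(T_K)$, taking $T_{D(\sigma)}=\{\sigma\}$. Let $\theta_K=\bigwedge_{t\in T_K}[t]\varphi$. The calculus proves $[t]\varphi\to[t']\varphi$ whenever $t\Rightarrow t'$. Hence it proves
\[
\theta_K\to[\varrho]\theta_{\varrho^{-1}K}\ \ \text{for }\varrho\in\Sigma_+,\qquad\text{and}\qquad\theta_K\to\varphi\ \ \text{if }\eps\in K.
\]
Let $\xi$ be the conjunction of all these implications. The formula $[\Sigma_+^*]\xi\to([\sigma]\varphi\to[D(\sigma)]\varphi)$ is valid in all Kripke models, so $\mH_0$ proves it. Thus $\mH_0(S)$ proves~\eqref{eq:key}, and completeness follows as in the proof of Theorem~\ref{thm:sc}.

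\smallskip\noindent
{\em Necessity.} Suppose that $K=x^{-1}D(\sigma)$ is not finitely generated. Then $x=\varrho_1\ldots\varrho_m$ with $m\ge1$. Write $x[i,j]$ for $\varrho_{i+1}\ldots\varrho_j$. Finitely many sets $D(t)$ with $t\in K$ never cover $K$. So there is an ultrafilter $\mU$ on $\Sigma_+^*$ that contains $K$ but no $D(t)$ with $t\in K$.

Let $\Delta$ be the disjoint union of $\Sigma_+^*$ and $\{0,\ldots,m-1\}$. For $A\subseteq\Delta$, put $A^\circ=A\cap\Sigma_+^*$. For a word $u$, define $f_u(A)\subseteq\Delta$ by setting $f_u(A)^\circ=D(u)A^\circ$ and including a number $i$ iff
\begin{itemize}
\item[(i)] $x[i,j]\in D(u)$ for some number $j\in A$ with $j\ge i$, or
\item[(ii)] $x[i,m]\,t\in D(u)$ for some word $t$ with $D(t)A^\circ\in\mU$.
\end{itemize}
As $\mU$ is an ultrafilter, $f_u$ preserves finite unions, including the empty one. The map $f_\eps$ is the identity, and $u\Rightarrow v$ implies $f_v(A)\subseteq f_u(A)$. Furthermore,
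\[
f_u(f_v(A))\subseteq f_{uv}(A).
\]
For words this is clear. If a number belongs to the left side by~(i), concatenate the two witnesses. If it belongs by~(ii) with a word $t$, then $D(t)D(v)A^\circ\in\mU$, so $tv$ witnesses~(ii) for $uv$.

Interpret formulas as subsets of $\Delta$, with $p$ denoting $\{\eps\}$ and $\dm{\alpha}$ denoting an operator $g_\alpha$. For a letter, $g_\varrho=f_\varrho$. Sequential composition, union and tests are interpreted by composition, pointwise union and intersection with the tested set. Finally, $g_{\alpha^*}(A)$ is the least $X$ with $A\cup g_\alpha(X)\subseteq X$. By induction, every $g_\alpha$ preserves finite unions.

All theorems of $\mH_0(S)$ then denote $\Delta$. For the inclusion axioms this follows from the properties of $f_u$. For the induction axiom, in its dual form, observe that $A\cup g_{\alpha^*}(g_\alpha(A)\setminus A)$ contains $A$ and is closed under $g_\alpha$, so it contains $g_{\alpha^*}(A)$. The remaining axioms and the rules are immediate.

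Now consider the formula
\begin{equation}\label{eq:unprov}
\dm{\varrho_1}\ldots\dm{\varrho_m}\dm{K}p\to\dm{\sigma}p .
\end{equation}
It is valid in all $S$-models, since $xK\subseteq D(\sigma)$. The set $A$ denoted by $\dm{K}p$ contains $K$. Hence $m-1\in f_{\varrho_m}(A)$, by~(ii) with $t=\eps$. Repeated use of~(i) shows that $0$ satisfies the antecedent of~\eqref{eq:unprov}. But $0\in f_\sigma(\{\eps\})$ would require some $t\in K$ with $D(t)\in\mU$. So~\eqref{eq:unprov} is not derivable.

\smallskip\noindent
{\em Decidability.} Let $S'$ be the $\eps$-free system from Section~\ref{sec:proofs}. Each $D(t)$ is a finite union of sets $D'(t')$, so a left quotient $K$ is finitely generated for $S$ iff it is so for $S'$. Let $K_1$ consist of the words obtained from words of $K$ by one application of a length-increasing rule of $S'$. Then $K\setminus D'(K_1)$ is the set of words of $K$ that are not derivable in $S'$ from a shorter word of $K$. This set generates $K$, and it is finite if $K$ is finitely generated. It is effectively regular, so its finiteness can be tested.\myEnd
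\end{proof}

For the rule $\sigma\to\sigma\varrho$, the quotient $\sigma^{-1}D(\sigma)=\varrho^*$ is not finitely generated. Thus the converse-free formula $\dm{\sigma}\dm{\varrho^*}p\to\dm{\sigma}p$ can be derived from the inclusion axiom with the help of converse (Lemma~\ref{lem:der}), but not without it.

Finally, consider finite sets of rules $u\to v$ with $u$ an arbitrary nonempty word. They have axioms $[u]\varphi\to[v]\varphi$, their models satisfy $v^M\subseteq u^M$, and $D(K)$ is again the set of words derivable from $K$. Here even the strongest form of regularity does not ensure completeness.

\begin{proposition}\label{prop:lossy}
There is a finite set of such rules for which $D(K)$ is regular for every language $K$, but $\mH$ extended with the corresponding axioms is incomplete.
\end{proposition}

\begin{proof}
A lossy counter machine is a counter machine whose counters may decrease spontaneously. It is undecidable whether such a machine, started with zero counters, reaches only finitely many configurations~\cite{Mayr03}. Finiteness is semi-decidable, so the machines that reach infinitely many configurations do not form a recursively enumerable set.

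Given a machine with $n$ counters, take as letters its states together with $c_1,\ldots,c_n$ and $\#_0,\ldots,\#_n$. Take rules that erase any letter, and rules that swap a state with an adjacent non-state letter. An increment, a decrement or a zero test of counter $i$, leading from $q$ to $q'$, gives the rule
\[
q\,\#_i\to q'c_i\#_i,\qquad q\,c_i\to q',\qquad\text{or}\qquad \#_{i-1}\,q\,\#_i\to\#_{i-1}\,q'\,\#_i,
\]
respectively. Every $D(K)$ is closed under scattered subwords, and is therefore regular~\cite{Haines69}.

Let $u_0=q_0\#_0\ldots\#_n$, where $q_0$ is the initial state. A word of $D(u_0)$ has at most one state, and its other letters form a scattered subword of a word in $\#_0c_1^*\#_1\ldots c_n^*\#_n$. So derivations from $u_0$ simulate lossy runs, and conversely. The machine reaches infinitely many configurations iff $c_i^*\subseteq D(u_0)$ for some $i$.

This inclusion holds iff $\dm{c_i^*}p\to\dm{u_0}p$ is valid in all models of the rules. One direction is clear. For the other, take the model on $\Sigma_+^*$ with $p^M=\{\eps\}$ and $\varrho^M=\{(w,w')\mid\varrho w'\Rightarrow w\}$ (cf.~\cite{CS95}). In it, $u^M=\{(w,w')\mid uw'\Rightarrow w\}$ for all nonempty $u$, so it satisfies the rules, and $\dm{u_0}p$ defines $D(u_0)$. If all these calculi were complete, we could thus enumerate the machines that reach infinitely many configurations.\myEnd
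\end{proof}

\section{Conclusions}\label{sec:conc}

We have shown that the regularity of a context-free semi-Thue system is always witnessed by finitely many substitutions and one-sided loops. Consequently, the automata used by the tableaux for \CPDLreg add nothing to the deductive power of the inclusion axioms. For finite symmetric regular $S$, the \textsc{ExpTime} procedure of~\cite{Nguyen11}, which is given these automata, therefore decides derivability in $\mH(S)$. Converse is needed exactly when the condition of Theorem~\ref{thm:pdl} fails, for finite regular systems of converse-free rules.

Two questions remain. First, our bound on the number of stages passes through factorization forests, and we do not know its true order in terms of the automata. Second, in the presence of converse a non-regular system may have the same models as a regular one, because a path can retrace its edges. Our proof does not cover such systems, and we do not know whether their inclusion axioms are always complete.

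\end{document}
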